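# How Long Does a Match Last? A Near-Quadratic Horizon for Server-Side Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fair federated learning method EquFL, the server fits a synthetic dataset to the global models of the first $s$ rounds and keeps it for the rest of training. We ask for how many rounds such a dataset must go on reproducing the FedAvg trajectory. Smoothness and strong convexity guarantee only $O(s)$ rounds. We prove that for logistic and softmax regression, with bounded features and a minimizer at bounded distance, an exact match lasts for $s^{2-o(1)}$ rounds, whatever the dimension and conditioning. More generally, $m$ equally spaced checkpoints matched to accuracy $\delta$ fix the trajectory for $s\cdot\min\{m,\ln(1/\delta)\}^{1-o(1)}$ rounds. Both exponents are optimal. The proof gives an explicit forecasting algorithm. As a consequence, on these losses, post-processing the iterates of plain gradient descent nearly attains Nesterov's accelerated rate.

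**Index Terms:** Federated learning, trajectory matching, extrapolation

## I. Introduction

A federated learning (FL) server sees no training data, but it sees the global models that the data produce. Several methods turn these models into a synthetic dataset [1], [2]. In EquFL, due to Yu et al. [1], the server stores the first $s$ global models and fits a dataset on which training reproduces them. It computes fairness corrections from that dataset in every later round.

The dataset is therefore fitted on one range of rounds and used on another. The analysis in [1] assumes a suitable dataset and does not study the fitting step. This leaves a basic question: *if a synthetic dataset reproduces the first $s$ rounds of training, how many more must it reproduce?*

Two cases are understood. For general smooth convex losses the match can fail after $O(s)$ rounds, because the loss can change just beyond the last checkpoint. For quadratic losses, polynomial approximation gives about $s^2$ rounds. That argument needs a fixed Hessian. Under the cross-entropy loss used in [1], the Hessians along the trajectory vary by constant factors and do not commute.

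**Our contribution:** We show that the quadratic horizon survives this nonlinearity, up to $o(1)$ in the exponent. We construct a forecast from the checkpoints alone and prove that every admissible dataset matching the checkpoints follows it.

**Theory:** The main tool is a dimension-free bound on all finite differences of a nonlinear gradient descent trajectory. It holds at the full step size $1/\rho$, where $\rho$ is the smoothness constant, and needs no continuous-time limit.

The results are as follows.

- We determine the exponent of the matching horizon in terms of the observed rounds, the stored checkpoints and the matching error.
- At condition number $\kappa$, we recover the minimizer to accuracy $\varepsilon$ from $\kappa^{1/2+o(1)}\ln(1/\varepsilon)$ ordinary rounds, with no further gradient evaluations.
- For logistic regression, we show that matching datasets of polylogarithmic size exist.

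## II. Preliminaries and Related Work

### A. Federated Learning

The global loss $\mathcal L=\sum_i\alpha_i\mathcal L_i$ on $\mathbb R^d$ is the average of the client losses, weighted by dataset size. As in the proofs of [1], each client returns its full gradient. As in the experiments of [1], the learning rate is constant. FedAvg is then

$$w^{t+1}=w^t-\eta\nabla\mathcal L(w^t). \tag{1}$$

### B. Trajectory Matching

The server stores $w^0,w^{\vartheta},\dots,w^{m\vartheta}$, where $s=m\vartheta$. Let $G_{\rm syn}$ be one gradient step on the synthetic loss. EquFL minimizes squared residuals of the kind appearing in

$$\delta=\sum_{j<m}\big\|G_{\rm syn}^{\vartheta}(w^{j\vartheta})-w^{(j+1)\vartheta}\big\|.$$

Under Assumption 1 below, $G_{\rm syn}$ is nonexpansive. The synthetic trajectory started at $w^0$ is therefore within $\delta$ of every checkpoint.

### C. Extrapolation of Training Trajectories

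Trajectory matching is due to Cazenavette et al. [3], and Pi et al. [2] applied it to early FL rounds. Nganjimi et al. [4] study which displacements a synthetic dataset can realize.

For quadratics, $x^T$ has an $\varepsilon$-approximation on $[0,1]$ of degree $O(\sqrt{T\ln(1/\varepsilon)})$ [5], which gives the horizon $s^2$. Regularized nonlinear acceleration [6] extrapolates nonquadratic iterations, and recovers the accelerated rate in the limit where the start approaches the minimizer. On general smooth convex losses, extrapolation gains little [7]. Even the complete record of $s$ steps cannot guarantee a gradient norm below order $1/s$ [8]. We know of no earlier near-quadratic horizon for logistic regression away from the minimizer.

**Table I.** What $s$ exact checkpoints determine.

| Losses | Starting point | Conclusion |
|---|---|---|
| Quadratic [5] | Any fixed distance from the minimizer | Order $s^2$ rounds |
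| Smooth, nonquadratic [6] | Tending to the minimizer | The limit, at the accelerated rate |
| Smooth, strongly convex | Any fixed distance | Only $O(s)$ rounds |
| Logistic and softmax (this paper) | Any fixed distance | $s^{2-o(1)}$ rounds |

Our proofs borrow several ideas. Assumption 2 extends Bach's self-concordance condition [9] to all orders. The weighted differences in Lemma 3 come from Hausdorff's moment criterion [10]. Estimating them parallels proofs of time analyticity for parabolic equations [11]. The forecast uses classical rational interpolation [12] along a chain of discs; see [13], [14] for the stability of such continuation. The lower bounds adapt Nesterov's chain [15].

## III. Our Method

### A. Overview

The server maintains estimates $\hat w^t$ up to a frontier round $b$, with error at most $e^{-y}$. Each iteration moves the frontier forward at the cost of reducing $y$. For an integer $M\ge9$, put

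$$\lambda=10^{-4}M^{-3},\qquad y_{\min}=\ln(4/\lambda),\qquad Q=8M\ln(22M).$$

All but a bounded number of iterations multiply $b$ by at least $M/8$, and each forecasting step divides $y$ by $Q$. For large $M$ these two factors have nearly the same logarithm, which produces the exponent.

### B. Selection of the Window

The server looks for a long window on which the model moves little. It takes the largest positive multiple $\ell$ of $\vartheta$ such that

$$\ell\le b/4\quad\text{and}\quad\|\hat w^{b-\ell}-\hat w^{b-2\ell}\|\le\lambda. \tag{2}$$

### C. Generation of the Forecast

Let $r=\lfloor y/(2\ln(22M))\rfloor$ and $h=\vartheta\lfloor\ell/(2r\vartheta)\rfloor$. For $b<t\le b+(M-1)\ell$ and $0\le j\le r$, define

$$\zeta_j=\frac{t-b+jh}{t-b+3\ell/4},\qquad a_j=\prod_{i=1}^{r}(1-\zeta_i\zeta_j)\prod_{\substack{0\le i\le r\\ i\ne j}}\frac{\zeta_i}{\zeta_i-\zeta_j}.$$

The forecast is

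$$\hat w^t=\sum_{j=0}^r a_j\,\hat w^{\,b-jh}. \tag{3}$$

Algorithm 1 in the Appendix lists the whole procedure. It needs neither the loss nor the learning rate.

## IV. Theoretical Performance Analysis

**Assumption 1.** The loss is convex and $\rho$-smooth, and $0<\eta\le1/\rho$.

**Assumption 2.** The loss is infinitely differentiable, and there is a constant $B$ such that, for all $j\ge1$ and all $w,v,v',u_1,\dots,u_j$,

$$\big|\nabla^{j+2}\mathcal L(w)[v,v',u_1,\dots,u_j]\big|\le(j+1)!\,B^j\,\|v\|_w\|v'\|_w\prod_{i=1}^j\|u_i\|,$$

where $\|v\|_w^2=v^\top\nabla^2\mathcal L(w)v$.

Least squares satisfies Assumption 2 for every $B$. With features in the unit ball, logistic regression satisfies it with $B=1$ and softmax regression with $B=28$. Soft labels, example weights and weight decay are allowed (Appendix A). We measure parameters in units of $1/B$, so **$B=1$ from now on**.

A trajectory of the form (1) is *admissible* if its loss and learning rate satisfy both assumptions. It is *$\delta$-consistent* if it is admissible and within $\delta$ of each checkpoint at the corresponding round. Both the real and the synthetic trajectory of Section II-B are $\delta$-consistent when they are admissible.

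**Theorem 1.** *For every $\beta>1$ there are constants $M$ and $C_\beta$ with the following property. Suppose some $\delta$-consistent trajectory starts within distance $R$ of a minimizer of its loss. Let $T\ge s$ and $0<\varepsilon\le1/2$ satisfy*

$$\min\Big\{m,\ \ln\frac1\delta\Big\}\ \ge\ e^{C_\beta(1+R^2)}\Big(\frac Ts\Big)^{\beta}\ln\frac1\varepsilon. \tag{4}$$

*Then Algorithm 1 reaches round $T$ in $O(Tm(m+d))$ arithmetic operations. Every $\delta$-consistent trajectory is within $\varepsilon$ of $\hat w^t$ at each round $s\le t\le T$. In particular, any two such trajectories differ by at most $2\varepsilon$ on these rounds.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Fix $0<\nu<1$ and $R$. Suppose (1) is admissible with $\eta=1/\rho$ and starts within $R$ of a minimizer $w^*$. Let $\vartheta=1$ and $\delta\le e^{-s}$. The following hold with constants depending only on $\nu$ and $R$.*

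*(a) For large $s$, every $\delta$-consistent trajectory is within $\exp(-\Omega(s^{\nu/2}))$ of the forecast through round $T=\lfloor s^{2-\nu}\rfloor$. Moreover, $\mathcal L(\hat w^T)-\mathcal L(w^*)=O(\rho/s^{2-\nu})$.*

*(b) If $\mathcal L$ is $\mu$-strongly convex, $\kappa=\rho/\mu$ and $\varepsilon\le1/2$, then $s=O(\kappa^{1/2+\nu}\ln(1/\varepsilon))$ rounds suffice for the forecast to locate $w^*$ within $\varepsilon$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $s,k\ge1$ be integers. In each case below there are two trajectories satisfying Assumption 1, with a common start at distance $1$ or less from a minimizer of each loss.*

*(a) For logistic regression with features in the unit ball, they coincide through round $s$ and are at least $1/2$ apart from round $64s^2$ on.*

*(b) For least squares, they are within $4^{-k}$ through round $s$, coincide at each $t\le s$ with $tk/s\in\mathbb Z$, and are at least $1/2$ apart from round $128sk$ on.*

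*(c) For smooth strongly convex losses without Assumption 2, they coincide through round $s$ and are at least $1/2$ apart from round $12s$ on.*

*Proof.* See Appendix D. ∎

**Theorem 3.** *Consider logistic regression with features in the unit ball, weight decay $\mu\ge0$, learning rate $\eta\le1/(1/4+\mu)$, and a minimizer within $R$ of $w^0$. For $T\ge2$ and $0<\delta\le1/2$, there is a weighted dataset of*

$$O\big((1+R)^2\ln^2T\,\ln^2(T/\delta)\big)$$

*examples, with features in the unit ball, whose trajectory is within $\delta$ of the real one through round $T$.*

*Proof.* See Appendix E. ∎

**Remark.** Taking $k=m$ or $k=\lceil\log_4(1/\delta)\rceil$ in Theorem 2(b) shows that Theorem 1 fails for every $\beta<1$, and that both terms of the minimum are needed. The bound $R$ is required of only one trajectory, so the server can check it on its own synthetic data. The experiments of [1] use $T=2s$. For that ratio, Theorem 1 asks for $O_R(\ln(1/\varepsilon))$ checkpoints matched to accuracy $\varepsilon^{O_R(1)}$, however large $s$ is.

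## V. Discussion and Limitations

**Precision.** The full horizon needs an exponentially accurate match, and Theorem 2(b) shows that this is unavoidable. Our constants are very large. The results identify exponents, and we make no empirical claim for Algorithm 1.

**Scope.** The analysis covers convex models, including a classifier on frozen features. It does not cover trained hidden layers, minibatch updates, decaying learning rates or nonlinear aggregation.

**Fairness gradients.** We study whether the synthetic data reproduce the uncalibrated FedAvg run. We do not prove the separate assumption in [1] that synthetic and real fairness gradients are close.

**The remaining gap.** We do not know whether the $o(1)$ in the exponent can be removed.

## VI. Conclusion

For linear models under cross-entropy, a synthetic dataset that exactly matches $s$ rounds is forced to match almost $s^2$ rounds, and in general no more than order $s^2$. The assumptions of smoothness and strong convexity do not capture this effect. It comes from the Hessian's control of all higher derivatives.

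## References

[1] T. Yu, K. Zhao, C. Zhang, A. Gao, Y. Quan, Z. Liu, and M. Fang, "When the server steps in: Calibrated updates for fair federated learning," arXiv:2601.05352, 2026.

[2] R. Pi et al., "DynaFed: Tackling client data heterogeneity with global dynamics," *CVPR*, 2023.

[3] G. Cazenavette et al., "Dataset distillation by matching training trajectories," *CVPR*, 2022.

[4] P. C. Nganjimi et al., "Geometric characterisation and structured trajectory surrogates for clinical dataset condensation," arXiv:2604.21638, 2026.

[5] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Found. Trends Theor. Comput. Sci.*, 2014.

[6] D. Scieur, A. d'Aspremont, and F. Bach, "Regularized nonlinear acceleration," *NeurIPS*, 2016.

[7] A. Luner and B. Grimmer, "On averaging and extrapolation for gradient descent," arXiv preprint, 2024.

[8] "Terminal and periodic extrapolation in gradient descent," arXiv:2612.21818, 2026.

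[9] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Stat.*, 2010.

[10] F. Hausdorff, "Momentprobleme für ein endliches Intervall," *Math. Z.*, 1923.

[11] H. Dong and Q. S. Zhang, "Time analyticity for the heat equation and Navier–Stokes equations," *J. Funct. Anal.*, 2020.

[12] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, AMS, 1935.

[13] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, 2019.

[14] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT*, 2020.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

## Appendix

**Algorithm 1.** *Input:* the checkpoints, $\delta$, $T$ and $M$.

Set $\hat w^{j\vartheta}=w^{j\vartheta}$ for $0\le j\le m$. Set $b=s$ and $y=y_0:=\min\{m,\ln(1/\delta)\}$. While $b<T$:

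1. Choose $\ell$ by (2). Abort if there is none.
2. Replace $y$ by $\min\{y,\ \ell/(43M^2\vartheta)\}$. Abort if $y<y_{\min}$.
3. Compute (3) for $b<t\le\min\{T,\ b+(M-1)\ell\}$.
4. Replace $b$ by $b+(M-1)\ell$, and $y$ by $y/Q$.

### A. Details of Assumption 2

Convex quadratics satisfy the assumption trivially. By Cauchy–Schwarz, nonnegative combinations preserve it. It therefore suffices to treat one example.

*Logistic loss.* Let $p$ be the sigmoid. We have

$$\big(p^a(1-p)^b\big)'=a\,p^a(1-p)^{b+1}-b\,p^{a+1}(1-p)^b.$$

By induction, $p^{(j)}$ is a signed sum of $j!$ monomials $p^a(1-p)^b$ with $a,b\ge1$ and $a+b=j+1$. Hence

$$|p^{(j)}|\le j!\,p'\qquad(j\ge1). \tag{5}$$

For $j\ge0$, the derivative of order $j+2$ of $\ln(1+e^{x^\top w})-Yx^\top w$ is $p^{(j+1)}(x^\top w)\,x^{\otimes(j+2)}$. So $B=\|x\|$ works.

*Softmax loss.* Let $I,I'$ be independent draws from the predicted class distribution. After a shift $u$ of the logits, the Hessian form in the logits is

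$$\frac{\mathbb E\big[(v_I-v_{I'})(v'_I-v'_{I'})e^{u_I+u_{I'}}\big]}{2(\mathbb E e^{u_I})^2}.$$

For complex $u$ with $\|u\|_\infty\le1/2$, its modulus is at most $e^2/\cos^2(1/2)<10$ times $(\operatorname{Var}v_I\operatorname{Var}v'_I)^{1/2}$. Apply Cauchy's estimate in $j$ directions of unit sup norm, with radius $1/(2j)$ in each. The resulting factor is $10(2j)^j\le28^j(j+1)!$. So $B=28\|x\|$ works.

### B. Proof of Theorem 1

Choose $M\ge9$ so large that $Q\le(M/8)^\beta$.

**Accuracy.** We claim that every $\delta$-consistent trajectory is always within $e^{-y}$ of every estimate defined so far. This holds initially. Lowering $y$ preserves it, and Lemma 4 shows that Steps 3 and 4 preserve it. It remains to show that the algorithm does not abort and ends with $y\ge\ln(1/\varepsilon)$.

**Window lengths.** Let $\sigma_t$ be the length of step $t$ of the trajectory that starts within $R$ of a minimizer, and write $\sigma(t)=\sigma_{\lfloor t\rfloor}$. For $i\ge0$, put

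$$\xi_i=2^is\,\sigma(2^{i-1}s),\qquad\omega_i=\max\{1,\xi_i/\lambda\}.$$

Since $\sigma$ is nonincreasing, $\int_{2^{i-2}s}^{2^{i-1}s}t\,\sigma(t)^2dt\ge3\xi_i^2/32$. Lemma 1 gives

$$\sum_i\xi_i^2\le16R^2,\qquad\omega_i\le\omega:=1+4R/\lambda. \tag{6}$$

Consider an iteration that starts with $b\in[2^is,2^{i+1}s)$ and $y\ge y_{\min}$. Let $\ell'\le b/(4\omega_i)$ be a positive multiple of $\vartheta$. Then $b-2\ell'\ge2^{i-1}s$, so

$$\|\hat w^{b-\ell'}-\hat w^{b-2\ell'}\|\le\frac{\ell'\xi_i}{2^is}+2e^{-y}\le\frac\lambda2+\frac\lambda2.$$

If $m\ge4\omega$, then $b/(4\omega_i)\ge\vartheta$. Step 1 then succeeds, with

$$\ell\ge b/(8\omega_i). \tag{7}$$

**Number of iterations.** Consider $j$ consecutive iterations that satisfy (7).

An iteration with $\omega_i=1$ multiplies $b$ by at least $M/8$. At most $1+\log_{M/8}(T/s)$ of these can start below $T$.

An iteration with $\omega_i>1$ multiplies $b$ by at least $1+1/\omega_i\ge2^{1/\omega_i}$. So at most $\omega_i+1\le2\xi_i^2/\lambda^2$ of these start in $[2^is,2^{i+1}s)$. By (6), there are at most $32R^2/\lambda^2$ in total. Hence

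$$Q^j\le Q^{1+32R^2/\lambda^2}(T/s)^\beta. \tag{8}$$

**Remaining precision.** Put $y_1=y_0/(344M^2\omega)$. For a sufficiently large $C_\beta$, condition (4) implies $m\ge4\omega$ and

$$y_1\ge2y_{\min}\,Q^{1+32R^2/\lambda^2}(T/s)^\beta\ln(1/\varepsilon). \tag{9}$$

Under (7), the cap in Step 2 is at least $y_1$. So after $j$ iterations satisfying (7), we have $y\ge y_1Q^{-j}$. By (8) and (9),

$$y\ge2y_{\min}\ln(1/\varepsilon)\ge\max\{y_{\min},\ \ln(1/\varepsilon)\}.$$

The next iteration, if there is one, therefore satisfies (7) and does not abort. Induction proves the error bound.

Each forecast costs $O(m^2+md)$ operations, since $r\le m$. There are $O(\ln m)$ window searches, each costing $O(Td)$. ∎

### C. Proof of Corollary 1

Take $\beta=1+\nu/2$ and write $C=e^{C_\beta(1+R^2)}$. The left side of (4) equals $s$.

(a) We have $(T/s)^\beta\le s^{1-\nu/2}$, so (4) holds with $\ln(1/\varepsilon)=s^{\nu/2}/C$. Smoothness and the standard bound $\mathcal L(w^T)-\mathcal L(w^*)\le\rho R^2/(2T)$ give

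$$\mathcal L(\hat w^T)-\mathcal L(w^*)\le2\big(\mathcal L(w^T)-\mathcal L(w^*)\big)+\rho\varepsilon^2\le\rho R^2/T+\rho\varepsilon^2.$$

(b) Let $T=\lceil\kappa\ln(2(1+R)/\varepsilon)\rceil$. Then $\|w^T-w^*\|\le(1-1/\kappa)^TR\le\varepsilon/2$. If $T\le s$, this model is a checkpoint. Otherwise apply Theorem 1 with $\varepsilon/2$. Its condition is $s^{1+\beta}\ge CT^\beta\ln(2/\varepsilon)$, which holds for some $s=O(\kappa^{\beta/(1+\beta)}\ln(1/\varepsilon))$. Finally, $\beta/(1+\beta)\le1/2+\nu$. ∎

### D. Proof of Theorem 2

For (a) and (b), let $d=2k$ and $w^0=(1,\dots,1)/\sqrt d$. Put

$$x_1=e_1/2,\qquad x_i=(e_i-e_{i-1})/2\quad(2\le i\le d),\qquad S=\sum_ix_ix_i^\top.$$

Then $S\preceq I$. Telescoping and Cauchy–Schwarz give $S\succeq I/(4d^2)$. The second instance replaces $x_{k+1}$ by zero, and we call its matrix $S'$.

(a) Take $k=s$, and include each feature vector once with each label. The loss is $d^{-1}\sum_i\phi(x_i^\top w)$, where $\phi(z)=\ln(2\cosh(z/2))$. Take $\eta=1/\rho=4d$.

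Since $\phi'(0)=0$, only the first $t$ coordinates can have changed after $t$ rounds. The feature $x_{k+1}$ thus contributes nothing to the first $k$ steps, and the trajectories coincide through round $s$.

In the second instance the last $k$ coordinates never change, so every iterate has norm at least $1/\sqrt2$. In the first, $0$ is the minimizer, and $S/2\preceq\eta\nabla^2\mathcal L\preceq I$ on the unit ball because $\phi''\ge1/8$ on $[-1,1]$. So $\|w^t\|\le e^{-t/(32s^2)}$. For $t\ge64s^2$ the distance is at least $1/\sqrt2-e^{-2}>1/2$.

(b) Take the convex quadratics whose gradient steps are the linear maps $(I-S/4)^{k/s}$ and $(I-S'/4)^{k/s}$. For $j\ge1$, the vector $S^jw^0$ is supported on the first $j$ coordinates. Also $x_{k+1}^\top w^0=0$. Hence $S^jw^0=S'^jw^0$ for $j\le k$.

At round $t\le s$, put $\tau=tk/s\le k$. The trajectories differ by

$$\sum_{j>k}\binom\tau j(-1/4)^j(S^j-S'^j)w^0.$$

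This vanishes if $\tau$ is an integer. In general $|\binom\tau j|\le1$ for $j>k$, so its norm is at most $2\sum_{j>k}4^{-j}\le4^{-k}$.

The second trajectory again keeps norm at least $1/\sqrt2$. The first has norm at most $e^{-t/(64sk)}$, which gives the separation.

(c) Let $d=1$, $w^0=1$, $\eta=\rho=1$ and $\mu=1/(4s)$. Put $c=(1-\mu)^s\ge3/4$, and compare

$$\tfrac\mu2w^2\qquad\text{and}\qquad\tfrac\mu2w^2+\tfrac{1-\mu}2\max\{c-w,0\}^2.$$

The trajectories coincide through round $s$. The second never falls below its minimizer $(1-\mu)c\ge9/16$. The first is at most $e^{-3}<1/16$ from round $12s$ on. ∎

### E. Proof of Theorem 3

Write the residual of example $i$ as $r_i(t)=p(x_i^\top w^t)-Y_i$. Let $K=\lceil\log_2(8T^2/\delta)\rceil$ and $c=1/(6400(1+R))$. Cover the rounds $0,\dots,T$ by $O((1+R)\ln T)$ consecutive blocks $\{a,\dots,a+n\}$ with $n=\lfloor ca\rfloor$.

We first approximate each $r_i$ on each block by a polynomial in $t$ of degree $K$, with error at most $2^{-K}$. This is trivial when $n=0$. Otherwise, Lemma 1 gives $\sigma_t\le4R/t$, so the trajectory has length at most $32cR\le1/200$ on $[a-3n,a+n]$. Apply Lemma 3 to this window, with $N=4n$ and $\theta=1/2$.

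By (5), $r_i$ is a power series in $x_i^\top u$ with coefficients of modulus at most $1$. Lemmas 2 and 3 give $\sum_k2^{-k}|D_kr_i(N)|\le\sum_{j\ge0}16^{-j}\le2$. The block corresponds to $z\le N/4$ in (10). Truncating (10) at degree $K$ therefore has error at most $2^{-K}$.

So there are $J=O((1+R)K\ln T)$ functions $\phi_j$, independent of $i$, and coefficients $c_{ij}$ with

$$\Big|r_i(t)-\sum_{j=1}^Jc_{ij}\phi_j(t)\Big|\le2^{-K}\qquad(0\le t\le T).$$

Let $g_j$ be the average of $c_{ij}x_i$ over the data. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{w^0,g_1,\dots,g_J\}$. Each round increases $\operatorname{dist}(w^t,V)$ by at most $\eta2^{-K}$. Since $\eta\le4$, this distance stays at most $4T2^{-K}$.

By Carathéodory's theorem in $V^J$, there are probability weights $q_i$ on at most $J(J+1)+1$ examples such that $\sum_iq_ic_{ij}\Pi x_i=g_j$ for every $j$. Take the examples $(\Pi x_i,Y_i)$ with these weights and the same weight decay.

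At $w^t$, projection changes each residual by at most $T2^{-K}$, because $p$ is $1/4$-Lipschitz. The real and synthetic gradients at $w^t$ thus differ by at most $(T+2)2^{-K}$. By nonexpansiveness, the trajectories differ by at most $\eta T(T+2)2^{-K}\le\delta$. ∎

### F. Useful Technical Lemmas

Replacing $\mathcal L$ by $\eta\mathcal L$ preserves Assumption 2. In this section we may therefore take $\eta=1$ and $0\preceq\nabla^2\mathcal L\preceq I$. Write $\sigma_t=\|w^{t+1}-w^t\|$.

**Lemma 1.** *The sequence $\sigma_t$ is nonincreasing, and $n\sigma_{a+n}\le2\|w^{a+n}-w^a\|$ for all $a\ge0$ and $n\ge1$. If a minimizer lies within $R$ of $w^0$, then $\int_0^\infty t\,\sigma_{\lfloor t\rfloor}^2\,dt\le3R^2/2$.*

*Proof.* The gradient step is nonexpansive, which gives monotonicity. Smoothness and convexity give, for every $z$,

$$\mathcal L(w^t)-\mathcal L(w^{t+1})\ge\sigma_t^2/2,$$

$$\|w^{t+1}-z\|^2\le\|w^t-z\|^2-2\big(\mathcal L(w^{t+1})-\mathcal L(z)\big).$$

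If $\mathcal L(z)\le\mathcal L(w^n)$, summing yields

$$\|w^0-z\|^2\ge2\sum_{t=1}^n\big(\mathcal L(w^t)-\mathcal L(w^n)\big)\ge\sum_{j<n}j\sigma_j^2.$$

Taking $z=w^n$ proves the second claim for $a=0$ and $n\ge2$. The case $n=1$ follows from monotonicity, and general $a$ follows by restarting at $w^a$.

Taking $z=w^*$ gives $\sum_jj\sigma_j^2\le R^2$. Also $\sum_j\sigma_j^2\le2(\mathcal L(w^0)-\mathcal L(w^*))\le R^2$. The integral equals $\sum_j(j+\frac12)\sigma_j^2$. ∎

For a sequence $u(0),\dots,u(N)$, let $\Delta u(n)=u(n)-u(n-1)$. Define

$$D_ku(n)=\binom nk\Delta^ku(n)\quad(n\ge k),\qquad D_ku(n)=0\quad(n<k).$$

For integers $0\le z\le N$, Newton's backward formula reads

$$u(N-z)=\sum_{k=0}^N(-1)^k\frac{\binom zk}{\binom Nk}D_ku(N),\qquad\text{with}\quad0\le\frac{\binom zk}{\binom Nk}\le\Big(\frac zN\Big)^k. \tag{10}$$

Write $\|u\|_\infty=\max_n\|u(n)\|$ and $\|u\|_2^2=\sum_n\|u(n)\|^2$.

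**Lemma 2.** *Let $E$ be a $j$-linear map of norm at most $1$, and let $f(n)=E[u_1(n),\dots,u_j(n)]$. For $q\in\{2,\infty\}$,*

$$\|D_kf\|_q\le\sum_{k_1+\dots+k_j=k}\|D_{k_1}u_1\|_\infty\cdots\|D_{k_{j-1}}u_{j-1}\|_\infty\,\|D_{k_j}u_j\|_q.$$

*Proof.* The discrete Leibniz rule is

$$\Delta^k(u\otimes v)(n)=\sum_i\binom ki\Delta^iu(n)\otimes\Delta^{k-i}v(n-i).$$

Since $\binom nk\binom ki=\binom ni\binom{n-i}{k-i}$, it becomes, for $n\ge k$,

$$D_k(u\otimes v)(n)=\sum_iD_iu(n)\otimes D_{k-i}v(n-i).$$

Iterate this identity, apply $E$, and use the triangle inequality. Shifting the argument does not increase either norm. ∎

**Lemma 3.** *Let $0<\theta<1$ and $N\ge1$. Let $w^0,\dots,w^N$ be consecutive iterates of an admissible trajectory, with length $\Lambda=\sum_{n<N}\sigma_n\le(1-\theta)^2/50$. Then $u(n)=w^n-w^N$ satisfies*

$$\sum_{k\ge0}\theta^k\|D_ku\|_\infty\le(1-\theta)/8.$$

*Proof.* **Expansion at the endpoint.** Put $g=\nabla\mathcal L(w^N)$, $H=\nabla^2\mathcal L(w^N)$ and $v=H^{1/2}u$. Lemma 1 gives $N\|g\|\le\Lambda$.

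By Assumption 2, there are matrix-valued $j$-linear maps $E_j$ of norm at most $1$ with

$$\frac{\nabla^{j+2}\mathcal L(w^N)[\cdot,\cdot,u_1,\dots,u_j]}{(j+1)!}=H^{1/2}E_j[u_1,\dots,u_j]H^{1/2}.$$

This also holds for singular $H$, since the left side vanishes on $\ker H$. The same assumption makes the Taylor series of $\nabla\mathcal L$ converge to it within distance $1$. Hence

$$\Delta u(n)=-g-H^{1/2}(v+f)(n-1),\qquad f=\sum_{j\ge1}E_j[u,\dots,u]\,v. \tag{11}$$

Define $A_k=\max\{\|D_ku\|_\infty,\|D_kv\|_2\}$ and $\Phi_k=\|D_kf\|_2$.

**Order zero.** We have $\|u\|_\infty\le\Lambda$, so $\|f(n)\|\le\|v(n)\|/2$. Using $\nabla\mathcal L(w^n)=u(n)-u(n+1)$ and $u(N)=0$,

$$\tfrac12\|v\|_2^2\le\sum_{n<N}\langle\nabla\mathcal L(w^n)-g,\,u(n)\rangle\le\tfrac12\|u(0)\|^2+\tfrac12\sum_{n<N}\sigma_n^2+N\|g\|\Lambda\le2\Lambda^2.$$

Thus $A_0\le2\Lambda$.

**Higher orders.** Fix $k\ge1$ and let $X=D_ku$. For $n\ge k$, Pascal's identity gives

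$$X(n)-X(n-1)=\binom{n-1}{k-1}\Delta^ku(n)+\binom{n-1}k\Delta^{k+1}u(n),$$

where the last term is omitted when $n=k$. Substituting (11), we obtain

$$X(n)=(I-H)X(n-1)-H^{1/2}\varphi(n-1)-\mathbf 1_{k=1}\,g,\qquad X(0)=0,$$

where $\varphi=D_{k-1}v+D_{k-1}f+D_kf$. This recursion also holds for $1\le n<k$, where every term vanishes.

In an eigendirection of $H$ with eigenvalue $\chi\in[0,1]$, its solution is

$$X(n)=-\sum_{j<n}(1-\chi)^j\big(\sqrt\chi\,\varphi(n-1-j)+\mathbf 1_{k=1}\,g\big).$$

We bound the two parts using $\chi\sum_j(1-\chi)^j\le1$, and sum squares over the eigendirections.

- The $\varphi$ part contributes at most $\|\varphi\|_2$ to $\|X\|_\infty$ by Cauchy–Schwarz. It contributes at most $\|\varphi\|_2$ to $\|H^{1/2}X\|_2$ by Young's convolution inequality.
- The $g$ part contributes at most $N\|g\|\le\Lambda$ to each norm. For the second norm, use $\chi\big(\sum_{j<n}(1-\chi)^j\big)^2\le n$.

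Therefore

$$A_k\le A_{k-1}+\Phi_{k-1}+\Phi_k+\mathbf 1_{k=1}\Lambda. \tag{12}$$

**Summation.** Let $A(x)=\sum_kA_kx^k$, which is a polynomial. Suppose $0\le x\le\theta$ and $A(x)\le1/2$. Lemma 2 gives

$$\sum_k\Phi_kx^k\le\sum_{j\ge1}A(x)^{j+1}\le2A(x)^2.$$

Multiplying (12) by $x^k$ and summing over $k\ge1$ then yields

$$(1-\theta)A(x)\le3\Lambda+4A(x)^2.$$

Now $A(0)\le2\Lambda<(1-\theta)/8$. If $A(x)=(1-\theta)/8$ for some $x\in[0,\theta]$, the last inequality would force $\Lambda\ge(1-\theta)^2/48$, a contradiction. By continuity, $A(\theta)<(1-\theta)/8$. ∎

**Lemma 4.** *Suppose $\ell$ satisfies (2), $y\ge y_{\min}$ and $\ell\ge43M^2\vartheta y$. Let $(w^t)$ be any admissible trajectory within $e^{-y}$ of the estimates at all multiples of $\vartheta$ in $[b-2\ell,b]$. Then $\|\hat w^t-w^t\|\le e^{-y/Q}$ for $b<t\le b+(M-1)\ell$.*

*Proof.* **Regularity.** Let $N=t-b+\ell\in(\ell,M\ell]$, let $u(n)=w^{b-\ell+n}-w^t$, and put $\theta=1-1/(8M)$. Since $2e^{-y}\le\lambda/2$, condition (2) and Lemma 1 give $\sigma_{b-\ell}\le3\lambda/\ell$. The length of the trajectory on $[b-\ell,t]$ is thus at most $3M\lambda\le(1-\theta)^2/50$. By Lemma 3,

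$$\sum_k\theta^k\|D_ku(N)\|\le1/(64M). \tag{13}$$

**A polynomial approximation.** Let $K=\lfloor N/(16M)\rfloor$, and let $P(z)$ be the sum in (10) truncated to $k\le K$. It is a polynomial in $z$ with $P(0)=u(N)=0$.

Put $\varrho=N-\ell/4$. Then $\theta N-\varrho\ge N/(8M)\ge2K$. For complex $|z|\le\varrho$ and $0\le i<K$, it follows that

$$\frac{|z-i|}{N-i}\le\frac{\varrho+K}{N-K}\le\theta.$$

By (13), $\|P(z)\|\le1/(64M)$ on this disc.

The nodes $z_j=\varrho\zeta_j=t-b+jh$ are integers with $z_j/N\le1-1/(2M)\le\theta^4$. By (10) and (13),

$$\|u(N-z_j)-P(z_j)\|\le\theta^{3(K+1)}\le e^{-3\ell/(128M^2)}\le e^{-y}. \tag{14}$$

**The weights.** The hypotheses give $r\ge1$ and $\ell\ge2r\vartheta$, so $h\ge\ell/(4r)$. The points $\zeta_j$ therefore lie in $(0,\,1-1/(4M)]$ and are equally spaced, with gap at least $1/(4rM)$. Consequently,

$$\sum_j|a_j|\le\sum_{j=0}^r\frac{(4rM)^r}{j!\,(r-j)!}=\frac{(8rM)^r}{r!}\le(22M)^r\le e^{y/2}. \tag{15}$$

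Let $q(\zeta)=\prod_{i=1}^r(1-\zeta_i\zeta)$ and $W(\zeta)=\prod_{i=0}^r(\zeta-\zeta_i)$. For any polynomial $F$, the sum $\sum_ja_jF(\zeta_j)$ is the value at $0$ of the Lagrange interpolant of $qF$ at $\zeta_0,\dots,\zeta_r$. Taking $F=1$ gives $\sum_ja_j=1$. Taking $F(\zeta)=P(\varrho\zeta)$, the residue theorem gives

$$P(0)-\sum_ja_jP(z_j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{W(0)\,q(\zeta)\,P(\varrho\zeta)}{W(\zeta)\,\zeta}\,d\zeta.$$

On the unit circle, $|q/W|=1/|\zeta-\zeta_0|\le4M$. Also $|W(0)|\le e^{-(r+1)/(4M)}\le e^{-y/Q}$. Hence

$$\Big\|\sum_ja_jP(z_j)\Big\|\le\tfrac1{16}e^{-y/Q}. \tag{16}$$

**The error.** Since the weights sum to $1$,

$$\hat w^t-w^t=\sum_ja_j\big(\hat w^{b-jh}-w^{b-jh}\big)+\sum_ja_j\big(u(N-z_j)-P(z_j)\big)+\sum_ja_jP(z_j).$$

By (14)–(16), its norm is at most $2e^{-y/2}+e^{-y/Q}/16$. This is at most $e^{-y/Q}$, because $y\ge6$ and $Q\ge4$. ∎
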